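# One Dimension per Nat: The Capacity of Reward-Model Attacks on Offline Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

An attacker who knows the logged data of an offline bandit can dictate every pull of UCB by perturbing a linear reward model in advance. The existing guarantee for this attack requires a dimension $d$ of order $KT$, for $K$ arms and horizon $T$. We ask which property of the target trajectory determines the dimension it needs. The answer is its run-length code length. A target with runs of lengths $\ell_1,\dots,\ell_s$ can be forced as soon as $d$ slightly exceeds
$$H=\sum_j\left(1+\tfrac12+\dots+\tfrac1{\ell_j}\right),$$
for all data distributions with densities. The horizon may therefore be exponential in the dimension. For Gaussian data we prove a converse with the same leading constant, valid for perturbations of any norm. Consequently, a random, rarely switching target becomes feasible at a sharp threshold, where $d$ crosses its Shannon entropy in nats. When the number of switches is between $\sqrt T$ and $T$, we also determine the norm of the smallest attack, with its leading constant, at every dimension above the threshold.

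## 1 Introduction

Bandit algorithms are often run on logged data to compare generative models, with a public reward model scoring each sample. Hosseini, Najafi and Soleymani Baghshah (2026) showed that this pipeline is fragile. In their *full-trajectory attack*, one perturbation of the reward weights makes UCB follow a prescribed sequence of arms. They guarantee feasibility when $d>(T-K)(K-1)$, which is one dimension per constraint. For $d\ge KT$ they bound the attack norm by $\widetilde O(\sqrt{T^3/(Kd)})$.

These guarantees treat all targets alike, and they suggest that a long evaluation is safe from such precise control. Yet targets differ in how much information they carry. A sequence that changes arm forty times has a short description, even if it lasts for millions of rounds. We study the reward model as a storage device and ask how much of a trajectory fits in $d$ weights. Our contributions are as follows.

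**Distribution-free feasibility.** About $H\le s\log(eT/s)$ dimensions suffice for any target with $s$ runs (Theorem 3.2). No moment assumption is needed, and the bound does not involve $K$.

**A sharp threshold.** For Gaussian data and balanced targets with long runs, no perturbation can do with asymptotically fewer dimensions (Theorem 3.3). For $K\ge3$ this requires a symmetry condition, which random targets satisfy. For random targets with rare switches, the critical dimension is asymptotically the entropy of the target (Theorem 3.4).

**The exact attack norm.** Above the threshold, the squared norm splits into two explicit terms. One pays for making the arms tie, and the other pays for storing the switching times (Theorem 3.5).

The first result reduces the attack to a chamber count of Kabluchko, Vysotsky and Zaporozhets (2017a,b). The main work is the converse. There the attacker may also exploit the arm means, the exploration bonus, and the lead that an arm holds when its run begins. Appendix A discusses earlier work.

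## 2 Problem Definition and Notation

There are $K\ge2$ arms and a horizon $T>K$. Arm $i$ has a log of i.i.d. samples $X^{(i)}_1,X^{(i)}_2,\dots\sim P_i$ in $\mathbb R^d$, and the logs are independent. The attacker replaces the reward weights $w$ by $u=w+\delta$. Logarithms are natural, norms are Euclidean, and $f(t)=\sqrt{2\log t}$.

UCB (Auer et al., 2002) pulls arms $1,\dots,K$ in order. After round $t\ge K$ it pulls the maximizer of
$$\Lambda_t(i)=\frac1{N_i(t)}\sum_{n=1}^{N_i(t)}u^\top X^{(i)}_n+\frac{f(t)}{\sqrt{N_i(t)}},$$
where $N_i(t)$ counts the pulls of arm $i$ in rounds $1,\dots,t$.

A *target* is a sequence $A\in[K]^T$ with $A_t=t$ for $t\le K$. Counts and scores are always computed along the target. We say that $u$ *forces* $A$ if
$$\Lambda_t(A_{t+1})>\Lambda_t(i)\qquad\text{for all }K\le t<T,\ i\ne A_{t+1}.$$
The vector $u=0$ never does, because all scores tie at $t=K$. We write $\|\delta^*\|$ for the infimum of $\|u-w\|$ over forcing vectors $u$.

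A *run* is a maximal block of consecutive pulls of one arm. Run $j\in[s]$ uses arm $a_j$ in rounds $t_j+1,\dots,t_j+\ell_j$. With $h_\ell=\sum_{k\le\ell}1/k$, define
$$H=\sum_{j=1}^s h_{\ell_j}\ \le\ s\log(eT/s).$$

A *random target with switching rate $q$* is drawn independently of the logs. After each round $t\ge K$, it keeps its arm with probability $1-q$ and otherwise moves to a uniformly chosen other arm. For fixed $K$, as $T\to\infty$ and $q\to0$, its Shannon entropy is $(1+o(1))\bar H$, where
$$\bar H=qT\log(1/q).$$

*Gaussian data* means $P_i=\mathcal N(\mu_i,I_d)$ with arbitrary means. The Gaussian width of a set is $\omega(\mathcal U)=\mathbb E\sup_{u\in\mathcal U}\langle g,u\rangle$, where $g$ is a standard Gaussian vector.

**Our Problem:** Determine, from the target, the dimension at which a forcing vector first exists, and the size of $\|\delta^*\|$ beyond that dimension.

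## 3 Method

The attack keeps all waiting arms tied. During each run, the cumulative reward of the active arm makes a nonnegative excursion that returns to zero exactly when the run should end. An arbitrarily small tie-break then selects the next arm.

### 3.1 Optimization

Fix a target. Let $X\in\mathbb R^{T\times d}$ have as its $t$-th row the sample consumed in round $t$, so that $Xu$ lists the rewards. For $x\in\mathbb R^T$, let $\bar x_i(t)$ be the average of $x_r$ over the rounds $r\le t$ with $A_r=i$. Define
$$\mathcal E=\{x\in\mathbb R^T:\text{in each run, all partial sums are}\ge0\text{ and the total is }0\}.$$
Summation by parts shows that its polar cone is
$$\mathcal M=\{y\in\mathbb R^T: y\text{ is nondecreasing within each run}\}.$$

Let $t^+$ be the last time $r\le T$ with $N_{A_t}(r)=N_{A_t}(t)$. Running averages determine a vector, so we can define deterministic $\xi,\pi\in\mathbb R^T$ by
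$$\bar\xi_{A_t}(t)=\frac{f(t^+)}{\sqrt{N_{A_t}(t)}},\qquad \bar\pi_{A_t}(t)=t^+\qquad(t\in[T]).$$
The vector $\xi$ cancels the bonus, and $\pi$ breaks ties.

**Lemma 3.1 (Excursion attack).** *If $Xu+\xi+\gamma\pi\in\mathcal E+\mathbb R\mathbf 1$ for some $\gamma>0$, then $u$ forces the target.*

Minimizing $\|u-w\|^2$ under this condition is a convex quadratic program.

### 3.2 Theoretical Guarantees: Feasibility and Attack Norm

**Theorem 3.2 (Feasibility).** *Suppose no $P_i$ gives positive mass to an affine hyperplane. For every target and every $d\ge H$,*
$$\mathbb P(\text{the target cannot be forced})\le 2\exp\big(-(\sqrt d-\sqrt H)^2\big),$$
*and this probability is zero if $d\ge T$. Moreover, with probability at least $1-2K^s(e+T/s)^{es}e^{-d}$, every target with $s$ runs can be forced, including targets chosen after seeing the logs.*

A converse needs some assumption on the target. For example, take two centered Gaussian arms and the target that stays on arm 2. It has $H\approx\log T$. Yet a large negative multiple of $X^{(1)}_1$ forces it with probability tending to one as $d\to\infty$, uniformly in $T$. We therefore count only runs that begin once all arms are well sampled.

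Fix $\varepsilon\in(0,1)$. Call run $j<s$ *mature* if $\min_iN_i(t_j)\ge\varepsilon T$, and let $G$ be the set of mature runs. Put
$$H_\varepsilon=\sum_{j\in G}(h_{\ell_j}-1),\qquad S_j=\ell_j\big(N_{a_{j-1}}(t_j)-N_{a_{j+1}}(t_j)\big)\quad(j\in G).$$
Let $\chi=\|S^+\|/\|S^-\|$ compare the positive and negative parts of $S$, with $0/0=0$. For two arms, $\chi=0$. Finally, set
$$\kappa=\frac{\max_j\ell_j}{T}+(1+\chi)\sqrt{\frac s{H_\varepsilon}} .$$

**Theorem 3.3 (Converse).** *There is $C=C(\varepsilon)$ with the following property. Let the data be Gaussian, and let the target satisfy $T\ge Cs$ and $\sum_{j\in G}(\ell_j-1)\ge T/2$. Then, for every nonempty closed $\mathcal U\subseteq\mathbb S^{d-1}$,*
$$\mathbb P\big(\text{some forcing }u\text{ has }u/\|u\|\in\mathcal U\big)\le\exp\Big(-\tfrac12\big[(1-C\kappa)\sqrt{H_\varepsilon}-\omega(\mathcal U)\big]_+^2\Big).$$
*In particular, the bound with $\sqrt d$ in place of $\omega(\mathcal U)$ applies to the probability that any attack exists.*

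The idea is that a run could avoid making an excursion by starting with a large lead. However, that lead must be created by the last sample of the previous run, and enlarging a single sample costs more than it saves. The only other source is the unequal growth of the waiting arms' bonuses, which $\chi$ controls.

**Theorem 3.4 (One dimension per nat).** *Fix $K\ge2$ and $\eta\in(0,1)$. Consider Gaussian data and a random target with $q\to0$ and $qT\to\infty$. Then*
$$\mathbb P(\text{the target can be forced})\longrightarrow
\begin{cases}1&\text{if }d\ge(1+\eta)\bar H,\\ 0&\text{if }d\le(1-\eta)\bar H.\end{cases}$$

Feasibility is invariant under invertible linear maps of the data. The same threshold therefore holds for any common nonsingular covariance.

For the norm, let
$$\bar\mu=\frac1K\sum_i\mu_i,\qquad \Sigma=\frac1K\sum_i(\mu_i-\bar\mu)(\mu_i-\bar\mu)^\top .$$
Let $w_\perp$ be the projection of $w$ onto $\ker\Sigma$. It is the nearest reward model under which all arms have equal expected reward.

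**Theorem 3.5 (Exact attack norm).** *Consider Gaussian data. Fix $K$ and the Gram matrix of $(w,\mu_1,\dots,\mu_K)$, with $\|w\|=1$ and $w_\perp\ne0$. Let the target be random, with $q\to0$ and $q\sqrt T\to\infty$. If $\liminf d/\bar H>1$, then*
$$\|\delta^*\|^2=(1+o_P(1))\left[\,w^\top\Sigma\Big(\Sigma+\frac dT I\Big)^{-1}w+\|w_\perp\|^2\,\frac{\bar H}{d}\,\right].$$

The first term is the cost of tying the arms, partly by turning $w$ and partly by fitting the noise in their sample means. The second is the cost of storing the switching times. All proofs are in Appendix B.

## 4 Examples

We report no experiments. The following are direct consequences of the theorems.

**A fixed embedding size.** Take $d=768$ and $K=5$. The condition $d>(T-K)(K-1)$ covers $T\le196$. A target with $40$ runs and $T=10^7$ has $H<538$. By Theorem 3.2, it can be forced except with probability below $10^{-8}$.

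**Alternating blocks.** Let two Gaussian arms alternate in blocks of length $\ell$, with $\ell\to\infty$ and $T/\ell\to\infty$. Theorems 3.2 and 3.3 place the threshold at $(1+o(1))(T/\ell)\log\ell$.

**Equally good arms.** If all $w^\top\mu_i$ coincide, Theorem 3.5 gives $\|\delta^*\|\sim\sqrt{\bar H/d}$. The attack can thus be vanishingly small even when $d\ll T$.

**Orthonormal means.** Let the means be orthonormal and $w=\mu_{i^*}$, which meets the normalization of Hosseini et al. (2026). Then
$$\|\delta^*\|^2\sim\frac{K-1}{K}\cdot\frac{T}{T+Kd}+\frac{\bar H}{Kd}.$$
The attack is impossible below $\bar H$, has constant norm for $\bar H\ll d\ll T$, and becomes small only for $d\gg T$.

## 5 Conclusion

The dimension needed to script an offline bandit is governed by the information in the script. For random, rarely switching targets on Gaussian data, each weight of the reward model stores one nat. Our attack is distribution-free, but our converse and norm formula are proved only for Gaussian data. It remains open whether the threshold is universal, and what its value is when the switching rate stays constant.

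## Appendix A. Related Work

Most attacks on bandits alter or inject rewards to promote one arm, and the analysis bounds the total corruption (Jun et al., 2018; Liu and Shroff, 2019; Zuo, 2024; Zeng et al., 2026). The reward-model threat, the full-trajectory objective and its formulation as a quadratic program are due to Hosseini et al. (2026). We know of no earlier result for this attack that covers $d\ll T$, bounds the dimension from below, or identifies the leading constant of the norm.

Our question is in the spirit of the perceptron capacity of Cover (1965). The closest mathematics concerns convex hulls of random walks. Kabluchko, Vysotsky and Zaporozhets (2017a,b) compute absorption and face probabilities by counting Weyl chambers. Kabluchko and Marynych (2022) derive neighborliness thresholds from these formulas, and the quantity $s\log(T/s)$ appears there. Once Lemma 3.1 is available, our proof of Theorem 3.2 follows their counting and generating-function arguments.

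Those results do not give a converse for bandits, since a forcing reward sequence need not consist of excursions. For the converse we use Gordon's inequality, which Tikhomirov and Youssef (2017) applied to the hull of a single walk. We combine it with properties of monotone cones familiar from isotonic regression (Amelunxen et al., 2014; Bellec, 2018).

## Appendix B. Proofs

We use three known facts.

**(F1)** (Gordon, 1988, with Gaussian concentration.) Let $\Gamma$ be a standard Gaussian matrix, and let $\mathcal U,\mathcal U'$ be nonempty closed subsets of the unit spheres of matching dimensions. For $x\ge0$,
$$\mathbb P\Big(\min_{u\in\mathcal U}\max_{y\in\mathcal U'}y^\top\Gamma u\le\omega(\mathcal U')-\omega(\mathcal U)-x\Big)\le e^{-x^2/2}.$$
Also, a 1-Lipschitz function of a standard Gaussian vector has variance at most $1$.

**(F2)** (Kabluchko et al., 2017a, Section 3.1.) Let a linear hyperplane arrangement in $\mathbb R^T$ have characteristic polynomial $\sum_k(-1)^{T-k}c_kx^k$. Let $L$ be a subspace of codimension $d<T$, with $\dim(F\cap L)=(\dim F-d)_+$ for every intersection $F$ of hyperplanes. Then $L$ meets at most $2\sum_{k>d}c_k$ open chambers.

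**(F3)** Let $\Pi$ be the projection onto nondecreasing vectors in $\mathbb R^\ell$. It preserves the coordinate sum, and $(\Pi g)_1=\min_k(g_1+\dots+g_k)/k$. For standard Gaussian $g$, $\mathbb E\|\Pi g\|^2=h_\ell$ (see Amelunxen et al., 2014).

For Gaussian data, $Z$ denotes the standard Gaussian matrix obtained by subtracting $\mu_{A_t}$ from row $t$ of $X$.

### Proof of Lemma 3.1

Write $Xu=x+c\mathbf 1-\xi-\gamma\pi$ with $x\in\mathcal E$, and fix $K\le t<T$. Let $\tau_i\in[t,T]$ be the last time at which arm $i$ has count $N_i(t)$. Then
$$\Lambda_t(i)=\bar x_i(t)+c-\frac{f(\tau_i)-f(t)}{\sqrt{N_i(t)}}-\gamma\tau_i .$$
For $i=A_{t+1}$ we have $\tau_i=t$ and $\bar x_i(t)\ge0$, so the score is at least $c-\gamma t$. Any other arm has $\tau_i\ge t+1$ and no unfinished run, so $\bar x_i(t)=0$. Its score is at most $c-\gamma(t+1)$. ∎

### Proof of Theorem 3.2

Let $L=\ker X^\top$. The polyhedral cone $\operatorname{range}(X)+\mathcal E$ has polar $L\cap\mathcal M$. If this polar is $\{0\}$, the cone is all of $\mathbb R^T$. It then contains $\xi+\pi$, and Lemma 3.1 gives a forcing vector. So it suffices to bound $\mathbb P(L\cap\mathcal M\ne\{0\})$.

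Consider the hyperplanes $y_t=y_{t'}$, for distinct rounds $t,t'$ in a common run. This product of braid arrangements has $\prod_j\ell_j!$ chambers, and $\mathcal M$ is the closure of one of them. Its characteristic polynomial is $\prod_jx(x-1)\cdots(x-\ell_j+1)$. Hence
$$\frac{c_k}{\prod_j\ell_j!}=\mathbb P(B=k),$$
where $B$ is a sum of independent Bernoulli$(1/r)$ variables, one for each pair $(j,r)$ with $r\le\ell_j$. Note that $\mathbb EB=H$.

A $k$-dimensional intersection $F$ of hyperplanes consists of the vectors that are constant on the $k$ blocks of a partition of $[T]$. The block sums of the rows of $X$ are independent, and none gives positive mass to a hyperplane. They therefore have rank $\min(k,d)$ almost surely, so $\dim(F\cap L)=(k-d)_+$. In particular $L=\{0\}$ if $d\ge T$. Assume from now on that $d<T$.

If $L$ contains a nonzero point $y$ of a closed chamber, it also meets the open chamber. To see this, let $F$ be the intersection of all the hyperplanes containing $y$. Then $\dim F>d$, so $F+L=\mathbb R^T$. Write a point of the open chamber as $y^F+y^L$, with $y^F\in F$ and $y^L\in L$. For small $\gamma>0$, the point $y+\gamma y^L\in L$ lies in the open chamber.

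Permuting rows within runs preserves the law of $X$ and acts transitively on the chambers. Thus (F2) gives
$$\mathbb P(L\cap\mathcal M\ne\{0\})\le2\,\mathbb P(B>d).$$
For $d\ge H$, Chernoff's bound gives $\mathbb P(B>d)\le\exp(-d\log(d/H)+d-H)$. The first claim follows from $\log(d/H)\ge2(1-\sqrt{H/d})$.

For the last claim, use $\mathbb P(B>d)\le e^{-d}\,\mathbb Ee^B$. Here $\mathbb Ee^B=\prod_jb_{\ell_j}$, where $\sum_\ell b_\ell x^\ell=(1-x)^{-e}$. The sum of these products over $\ell_1+\dots+\ell_s=T$ is at most $x^{-T}(1-x)^{-es}$ for any $x\in(0,1)$. At $x=T/(T+es)$ this is at most $(e+T/s)^{es}$. There are at most $K^s$ ways to assign arms to the runs, and a union bound finishes the proof. ∎

### Proof of Theorem 3.3

Constants $C$ depend only on $\varepsilon$ and may change between lines. We may assume that $T$ and $T/s$ are sufficiently large. We may also assume $\kappa\le1$, which implies $s\le H_\varepsilon$.

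Let $\mathcal C$ be the set of $z\in\mathbb R^T$ for which there exist $\nu\in\mathbb R^K$ and $\lambda\ge0$ such that the indices
$$I_i(t)=\nu_i+\bar z_i(t)+\lambda f(t)N_i(t)^{-1/2}$$
satisfy $I_{A_{t+1}}(t)\ge I_i(t)$ for all $i$ and all $K\le t<T$. This set is a projection of a polyhedral cone, so it is a closed convex cone. If $u$ forces the target, then $Zu/\|u\|\in\mathcal C$. We will show that a standard Gaussian vector is far from $\mathcal C$.

Fix $z\in\mathcal C$ with witnesses $\nu,\lambda$, and put $\beta=\lambda f(T)/\sqrt T$. For a mature run $j$, abbreviate $t=t_j$, $\ell=\ell_j$ and $(c,a,b)=(a_{j-1},a_j,a_{j+1})$. Let $n_c,n,n_b\in[\varepsilon T,T]$ be the counts of these three arms at time $t$. For $0\le k\le\ell$, define
$$W_j(k)=(n+k)\big(I_a(t+k)-I_b(t+k)\big).$$
The defining inequalities of $\mathcal C$ give
$$W_j(k)\ge0\quad(k<\ell),\qquad W_j(\ell)\le0.\tag{1}$$
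With $\psi(x)=f(t+x)\big((n+x)^{-1/2}-n_b^{-1/2}\big)$, direct substitution gives
$$W_j(k)=\frac{n+k}{n}W_j(0)+\sum_{r=1}^k\big(z_{t+r}-\bar z_a(t)\big)+\lambda(n+k)\big(\psi(k)-\psi(0)\big).\tag{2}$$
We have $f'(x)=1/(xf(x))$, and $f(T)/2\le f\le f(T)$ on $[\varepsilon T,T]$. Hence, for large $T$ and $x\in[0,\ell]$,
$$-\frac{C\beta}T\le\lambda\psi'(x)\le-\frac{\beta}{8T},\qquad|\lambda\psi''(x)|\le\frac{C\beta}{T^2}.\tag{3}$$

**Step 1: the initial lead.** Since $I_a(t-1)\le I_c(t-1)$ and $I_c(t+\ell)\le I_b(t+\ell)$,
$$\begin{aligned}I_a(t)-I_b(t)\le{}&[I_a(t)-I_a(t-1)]+[I_c(t-1)-I_c(t)]\\&+[I_c(t)-I_c(t+\ell)]+[I_b(t+\ell)-I_b(t)].\end{aligned}$$
The first bracket is at most $C\beta/T$. The second is at most $C(J_j+\beta)/T$, where
$$J_j=|z_t-\bar z_c(t-1)|.$$
Arms $b$ and $c$ are not pulled during the run. So the last two brackets add up to $\lambda D_j/n$, where
$$D_j=n\big(f(t+\ell)-f(t)\big)\big(n_b^{-1/2}-n_c^{-1/2}\big)=\frac{\theta_jS_j}{f(T)T^{3/2}},\qquad\theta_j\in[1/C,C].$$
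Therefore
$$0\le W_j(0)\le C(J_j+\beta)+\lambda D_j .\tag{4}$$
Since $|S_j|\le\ell_jT$, we also have $\lambda|D_j|\le C\beta\ell_j/\log T$.

**Step 2: the bonus cannot be large.** Define the linear functional
$$\Phi(z)=\sum_{j\in G}\sum_{r=1}^{\ell_j-1}\big(z_{t_j+r}-\bar z_{a_j}(t_j)\big).$$
Its coefficients are at most $1+1/\varepsilon$ in absolute value. Take $k=\ell_j-1$ in (2), apply (1) and (3), and sum over $G$. Together with (4), this gives
$$\frac{\varepsilon\beta T}{16}\le\Phi(z)+\frac1\varepsilon\sum_{j\in G}W_j(0)\le\Phi(z)+C\sqrt s\,\|J\|+C\beta\Big(s+\frac T{\log T}\Big).$$
The last term can be absorbed into the left side. Thus
$$\beta\sqrt T\le CQ(z),\qquad\text{where }Q(z)=\|J(z)\|+|\Phi(z)|/\sqrt T.\tag{5}$$
The function $Q$ is a seminorm. From its definition, $Q(x)\le C\|x\|$ for all $x$, and $\mathbb EQ(g)^2\le Cs$ for standard Gaussian $g$.

The lower bound in (4) gives $\lambda D_j^-\le C(J_j+\beta)$. By (5), $\lambda\|D^-\|\le CQ(z)$. Since $\|D^+\|\le C\chi\|D^-\|$, the upper bound in (4) yields
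$$\Big(\sum_{j\in G}W_j(0)^2\Big)^{1/2}\le C(1+\chi)Q(z).\tag{6}$$

**Step 3: a monotone certificate.** By (3), the last term of (2) has second derivative at most $C\beta/T$ in absolute value, as a function of $k$. Hence
$$W_j(k)-W_j(k-1)=z_{t_j+k}+\alpha_j+\rho_{t_j+k},$$
where $\alpha_j$ does not depend on $k$ and $|\rho_{t_j+k}|\le C\beta\ell_j/T$. Set $\rho=0$ outside the mature runs. By (5),
$$\|\rho\|\le CQ(z)\max_j\ell_j/T.\tag{7}$$

Let $p_1\le\dots\le p_\ell$ have sum zero, so that $p_1\le0\le p_\ell$. Summation by parts and (1) give
$$\begin{aligned}\sum_{k=1}^\ell p_k\big(W_j(k)-W_j(k-1)\big)&=p_\ell W_j(\ell)-p_1W_j(0)-\sum_{k=1}^{\ell-1}(p_{k+1}-p_k)W_j(k)\\&\le|p_1|\,W_j(0).\end{aligned}$$
Now let $p\in\mathbb R^T$ have this form on each mature run and vanish elsewhere. By (6) and (7), every $z\in\mathcal C$ satisfies
$$\langle p,z\rangle\le CQ(z)\Big[\frac{\max_j\ell_j}T\|p\|+(1+\chi)\Big(\sum_{j\in G}p_{t_j+1}^2\Big)^{1/2}\Big].\tag{8}$$

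**Step 4: the distance to $\mathcal C$.** Let $g\in\mathbb R^T$ be standard Gaussian, let $z$ be its projection onto $\mathcal C$, and put $\Delta^2=\mathbb E\|g-z\|^2$. The properties of $Q$ give $(\mathbb EQ(z)^2)^{1/2}\le C(\Delta+\sqrt s)$.

On each mature run, let $p$ be the isotonic projection of $g$ minus the mean of $g$ on that run. By (F3),
$$\langle p,g\rangle=\|p\|^2,\qquad\mathbb E\|p\|^2=H_\varepsilon .$$
Also, $|p_{t_j+1}|$ is at most twice the largest absolute running average of $g$ within the run. Running averages form a reverse martingale, so Doob's inequality gives $\mathbb Ep_{t_j+1}^2\le16$.

Take expectations in $\|p\|^2=\langle p,g-z\rangle+\langle p,z\rangle$, and apply (8) and Cauchy–Schwarz. We obtain
$$\sqrt{H_\varepsilon}\le\Delta+C\kappa(\Delta+\sqrt s).$$
Since $s\le H_\varepsilon$, it follows that $\Delta\ge(1-C\kappa)\sqrt{H_\varepsilon}$. We may assume that this lower bound is positive, as otherwise the theorem is trivial.

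Let $\mathcal P$ be the set of unit vectors in the polar of $\mathcal C$. Then $\|g-z\|=(\max_{y\in\mathcal P}\langle y,g\rangle)_+$, so the variance bound in (F1) gives $\Delta^2\le\omega(\mathcal P)^2+1$. As $\kappa\sqrt{H_\varepsilon}\ge1$, enlarging $C$ gives
$$\omega(\mathcal P)\ge(1-C\kappa)\sqrt{H_\varepsilon}.$$
A forcing direction $u\in\mathcal U$ satisfies $\max_{y\in\mathcal P}y^\top Zu\le0$. The theorem now follows from (F1). ∎

### Proof of Theorem 3.4

We first check the hypotheses of Theorem 3.3 for random targets. Put $\bar s=qT$. Constants may now depend on $K$.

**Lemma B.1.** *Let $q\to0$ and $\bar s\to\infty$. Fix $\eta\in(0,1/4]$ and set $\varepsilon=\eta/(2K)$. Then:*

1. *$s=(1+o_P(1))\bar s$, $\max_j\ell_j=o_P(T)$, and $N_i(\lfloor xT\rfloor)=xT/K+o_P(T)$ for each fixed $x\in(0,1]$.*
2. *$H=(1+o_P(1))\bar H$, $H_\varepsilon\ge(1-\eta-o_P(1))\bar H$, and $\sum_{j\in G}(\ell_j-1)\ge(1-\eta-o_P(1))T$.*
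3. *$\chi=O_P(1)$, and consequently $\kappa=o_P(1)$.*

*Proof.* Extend the target beyond $T$, which can only lengthen its last run. From run $K$ onward, the lengths are i.i.d. geometric with mean $1/q$. They are independent of the arm labels, which form a simple random walk on the complete graph.

*Part 1.* The number of switches in a fixed interval of rounds after $K$ is binomial, which gives the claim on $s$. Next, $\sum_{j\le2\bar s}\ell_j^2=O_P(\bar s/q^2)=o_P(T^2)$, which bounds the longest run.

For distinct arms $i,i'$, the function $\varphi=\mathbf 1_{\{i\}}-\mathbf 1_{\{i'\}}$ is an eigenfunction of the chain $(A_t)$. For $q\le1/2$, its eigenvalue $1-qK/(K-1)$ lies in $[0,1-q]$. Hence $\mathbb E(N_i(t)-N_{i'}(t))^2\le2t/q=o(T^2)$ for $K\le t\le T$.

*Part 2.* A geometric length satisfies $\mathbb E[q\ell]=1$ and $\mathbb P(q\ell\le x)\le x$. So $\mathbb E|h_\ell-\log(1/q)|\le3$, and
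$$\sum_{K\le j\le2\bar s}|h_{\ell_j}-\log(1/q)|=O_P(\bar s)=o_P(\bar H).$$
This gives the claim on $H$. By Part 1, with probability tending to one, every run $j<s$ with $t_j\ge\eta T$ is mature. There are $(1-\eta+o_P(1))\bar s$ such runs, and their total length is $(1-\eta-o_P(1))T$. The other two claims follow.

*Part 3.* We may assume $K\ge3$. For the label chain $(a_j)$, the function $\varphi$ has eigenvalue $-1/(K-1)$. Hence $\mathbb E(N_i(t_j)-N_{i'}(t_j))^2\le Cj/q^2$. Since $\ell_j$ is independent of the counts at time $t_j$, we get $\|S\|=O_P(\bar s/q^2)$. It remains to bound $\|S^-\|$ from below.

Let $\mathcal J$ be the set of multiples of $4$ in $[\bar s/2,3\bar s/4]$, and put $Y_j=N_1(t_j)-N_2(t_j)$. Given the labels, $Y_j$ is a constant plus a signed sum of independent geometric variables. With probability tending to one, this sum has at least $\bar s/(4K)$ terms for all $j\in\mathcal J$. For fixed $\theta>0$, the Berry–Esseen theorem gives
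$$\mathbb P\big(|Y_j|\le\theta\sqrt{\bar s}/q\big)\le C\theta+o(1),\quad\text{uniformly in }j\in\mathcal J.\tag{9}$$

Let $(c,b)=(1,2)$ if $Y_j\le0$, and $(c,b)=(2,1)$ otherwise. Let $F_j$ be the event that
$$(a_{j+1},a_{j+2},a_{j+3})=(c,3,b),\qquad\ell_j,\ell_{j+1}\le2/q,\qquad\ell_{j+2}\ge1/q.$$
Given the runs before $j$, this event has probability at least some $c_0=c_0(K)>0$. It is determined by the runs before $j+4$. By comparison with a binomial variable, at least $c_0|\mathcal J|/2$ of these events occur with probability tending to one.

Now apply Markov's inequality to (9). With probability at least $1-C\theta-o(1)$, at least $c_0|\mathcal J|/4$ indices satisfy both $F_j$ and $|Y_j|>\theta\sqrt{\bar s}/q$. For each of them,
$$S_{j+2}\le-\frac{|Y_j|-4/q}{q}\le-\frac{\theta\sqrt{\bar s}}{2q^2}.$$
These runs are mature with probability tending to one, since $t_{\lceil\bar s/2\rceil}=(1/2+o_P(1))T$. Thus $\|S^-\|\ge\theta\bar s/(Cq^2)$ with probability at least $1-C\theta-o(1)$. As $\theta$ is arbitrary, $\chi=O_P(1)$. Finally, $s/H_\varepsilon=O_P(1/\log(1/q))$, so $\kappa=o_P(1)$. ∎

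To prove Theorem 3.4, condition on the target. If $d\ge(1+\eta)\bar H$, then $\sqrt d-\sqrt H\to\infty$ in probability, and Theorem 3.2 applies. If $d\le(1-\eta)\bar H$, use Lemma B.1 with $\eta/4$. Then $(1-C\kappa)\sqrt{H_\varepsilon}-\sqrt d\to\infty$ in probability, and Theorem 3.3 applies. ∎

### Proof of Theorem 3.5

Let $\mathcal V=\operatorname{span}(w,\mu_1,\dots,\mu_K)$. We begin with a quantitative form of the excursion attack.

**Lemma B.2.** *Fix a target, a vector $v\in\mathcal V$, and $r,x>0$. Put $R=\sqrt{\|v\|^2+r^2}$, and define $m\in\mathbb R^T$ by $m_t=\langle v,\mu_{A_t}-\bar\mu\rangle$. Suppose that $d>K+2$ and*
$$r\sqrt{d-K-2}>R(\sqrt H+x)+\|m\|+\|\xi\|.$$
*Then, with probability at least $1-e^{-x^2/2}$, some $v+v'$ with $v'\perp\mathcal V$ and $\|v'\|\le r$ forces the target.*

*Proof.* Put $b=m+\xi+\gamma\pi$. Choose $\gamma>0$ so small that the hypothesis holds with $\|b\|$ in place of $\|m\|+\|\xi\|$. By Lemma 3.1, it suffices that $Z(v+v')+b\in\mathcal E$ for an admissible $v'$.

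If there is no such $v'$, strict separation gives a unit vector $y\in\mathcal M$ with $\langle y,Z(v+v')+b\rangle>0$ for all admissible $v'$. Let $\mathcal U=\{(v+v')/R:v'\perp\mathcal V,\ \|v'\|=r\}$. Then
$$\min_{y\in\mathcal M\cap\mathbb S^{T-1}}\ \max_{u\in\mathcal U}\,\langle y,-Zu\rangle<\|b\|/R.$$
The variance bound in (F1) gives $\omega(\mathcal U)\ge(r/R)\sqrt{d-K-2}$, and (F3) gives $\omega(\mathcal M\cap\mathbb S^{T-1})\le\sqrt H$. By (F1), the displayed event has probability at most $e^{-x^2/2}$. ∎

**The bonus is negligible.** For $t\le K$ we have $|\xi_t|\le f(T)$. For $t>K$ and $n=N_{A_t}(t)$,
$$|\xi_t|=\big|\sqrt n\,f(t^+)-\sqrt{n-1}\,f(t-1)\big|\le\frac{f(T)}{\sqrt n}+\frac{t^+-t+1}{\sqrt{t-1}}.$$
With probability at least $1-q$ we have $t^+=t$. Otherwise $t^+-t$ is dominated by a geometric variable of mean $(K-1)/q$. Hence $\mathbb E(t^+-t+1)^2\le C/q$, and
$$\mathbb E\|\xi\|^2\le C(\log^2T+q^{-1}\log T)=o(\bar H).$$
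For the last step, $\bar H\ge\sqrt T$ eventually, and the second term divided by $\bar H$ equals $\log T/(q^2T\log(1/q))$. If $q\le T^{-1/4}$, this ratio is at most $4/(q^2T)\to0$. Otherwise it is $O(T^{-1/2}\log T)$.

**Two regimes.** Write $\sigma=\|w_\perp\|$, $w_\parallel=w-w_\perp$, and
$$\mathcal R=w^\top\Sigma\big(\Sigma+\tfrac dTI\big)^{-1}w=\min_{v\in\mathcal V}\Big\{\|v-w\|^2+\tfrac Td\,v^\top\Sigma v\Big\}.$$
By passing to subsequences, it suffices to treat two cases.

- **Case I:** $w_\parallel=0$ or $d/T\to0$. Here $\mathcal R=(1+o(1))\|w_\parallel\|^2$.
- **Case II:** $w_\parallel\ne0$ and $d/T$ is bounded away from zero. Here $\mathcal R$ has order $T/d$, and it dominates $\bar H/d$.

Let $\eta>0$ be small and fixed.

**Upper bound.** We apply Lemma B.2 conditionally on the target, with $x=\bar H^{1/4}$.

In Case I, define $\alpha\in(0,\pi/2)$ by $\sin\alpha=(1+\eta)\sqrt{\bar H/d}$. For small $\eta$, $\cos\alpha$ is bounded away from zero. Take $v=\cos^2\alpha\,w_\perp$ and $r=\sigma\sin\alpha\cos\alpha$, so that $R=\sigma\cos\alpha$ and $m=0$. By Lemma B.1 and the bound on $\xi$, the hypothesis of Lemma B.2 holds with probability tending to one. Therefore, with probability tending to one,
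$$\|\delta^*\|^2\le\|v-w\|^2+r^2=\|w_\parallel\|^2+(1+\eta)^2\sigma^2\bar H/d .$$

In Case II, let $v$ attain $\mathcal R$, and take $r=(1+\eta)\sqrt{(T/d)\,v^\top\Sigma v}$. Then $v^\top\Sigma v$ is bounded away from zero, $R=O(1)$, and $\|m\|^2=(1+o_P(1))\,T\,v^\top\Sigma v$. Since $\bar H=o(T)$, the hypothesis again holds with probability tending to one. This gives $\|\delta^*\|^2\le(1+\eta)^2\mathcal R$.

**Lower bound.** The bracket in the theorem is at most $1$, so we need only consider forcing vectors with $\|u\|\le2$. Write $u=v+v'$ with $v\in\mathcal V$ and $v'\perp\mathcal V$. All error terms below are uniform over such $u$.

Let $\bar Z_k(t)$ be the average of the rows of $Z$ belonging to arm $k$ up to time $t$. Let $\zeta_k$ be the projection of $\bar Z_k(T)$ onto $\mathcal V^\perp$. Let $\tau_i$ be the last time with $A_{\tau_i+1}=i$. By Lemma B.1, $\tau_i=T-o_P(T)$.

At time $\tau_i$, all bonuses are $o_P(1)$, and so are the $\mathcal V$-components of the vectors $\bar Z_k(\tau_i)$. Given the target, $\bar Z_k(\tau_i)-\bar Z_k(T)$ is centered Gaussian with covariance
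$$\big(N_k(\tau_i)^{-1}-N_k(T)^{-1}\big)I=o_P(1/T)\,I.$$
Consequently,
$$\Lambda_{\tau_i}(k)=\langle v,\mu_k\rangle+\langle v',\zeta_k\rangle+o_P(1)\big(1+\|v'\|\sqrt{d/T}\big).$$
Each arm $i$ leads at time $\tau_i$. So the $K$ numbers $\langle v,\mu_k\rangle+\langle v',\zeta_k\rangle$ agree up to this error. The Gram matrix of the vectors $\zeta_k$ is $(Kd/T)(I+o_P(1))$. Centering over $k$ and taking Euclidean norms gives
$$\sqrt{v^\top\Sigma v}\le(1+o_P(1))\sqrt{d/T}\,\|v'\|+o_P(1).\tag{10}$$

In Case II, insert (10) into the variational formula for $\mathcal R$. This gives
$$\sqrt{\mathcal R}\le(1+o_P(1))\|u-w\|+o_P(\sqrt{T/d}),$$
which is the required bound.

In Case I, $\langle u,w_\parallel\rangle$ is zero if $w_\parallel=0$, and otherwise it is $o_P(1)$ by (10). Now define $\alpha$ by $\sin\alpha=(1-\eta)\sqrt{\bar H/d}$. The spherical cap of angle $\alpha$ around $w_\perp/\sigma$ has Gaussian width at most $1+(1-\eta)\sqrt{\bar H}$. Since $1-\eta<\sqrt{1-\eta}$, Theorem 3.3 and Lemma B.1 show that, with probability tending to one, this cap contains no forcing direction. Every forcing $u$ then has $\|u-w_\perp\|\ge\sigma\sin\alpha$, and so
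$$\begin{aligned}\|u-w\|^2&=\|u-w_\perp\|^2-2\langle u,w_\parallel\rangle+\|w_\parallel\|^2\\&\ge(1-\eta)^2\sigma^2\bar H/d+(1-o_P(1))\|w_\parallel\|^2 .\end{aligned}$$
Letting $\eta\to0$ completes the proof. ∎
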